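\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts, amsmath, amssymb, amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\y}{\boldsymbol{y}}
\newcommand{\z}{\boldsymbol{z}}

\title{A Short Proof of the Rate Formula for\\ Binary Feedback Insertion-Deletion Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns error-free communication over the binary adversarial insertion-deletion channel with noiseless feedback. The sender uses the channel $n$ times and sees the output of each use, while an adversary makes at most $\tau n$ insertions and deletions. Maringer, Polyanskii, Vorobyev and Welter found the maximal asymptotic rate for every $\tau\in[0,1]$. Their proof relies on Berlekamp's upper bound for substitution errors and on Zigangirov's long analysis of Horstein's algorithm. We give a short proof that assumes neither. The main idea is to open a small gap at the point where Horstein's algorithm cuts the interval. This costs arbitrarily little rate, and the resulting algorithm can be analyzed with one monotone product and one potential function with two cases.
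\end{abstract}

\section{Introduction}
Codes for insertions and deletions go back to Levenshtein~\cite{levenshtein}, and Schulman and Zuckerman~\cite{schulman} constructed efficient codes of positive rate for a constant fraction of such errors. Maringer, Polyanskii, Vorobyev and Welter~\cite{mpvw} asked what can be achieved when the sender has \textit{noiseless feedback}. They settled the binary case by a reduction to the adversarial substitution channel.

Let us recall what is known about that channel. Berlekamp~\cite{berlekamp} showed that the rate of a binary feedback code is limited by the Hamming bound and, for a large fraction of errors, by a tangent to it. The simple strategies of Schalkwijk~\cite{schalkwijk} meet the Hamming bound at a countable set of points. Spencer and Winkler~\cite{spencer} gave an elementary treatment of the threshold $1/3$ at which the rate vanishes. Achievability of the whole curve is due to Zigangirov~\cite{zigangirov}, who analyzed an algorithm of Horstein~\cite{horstein}. This analysis is the hard part of~\cite{mpvw}, where it takes two lemmas and nine propositions. We are not aware of a simpler earlier proof that covers every fraction of errors.

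\subsection{Notation}
We write $[M]:=\{1,\ldots,M\}$, and $\{0,1\}^*$ stands for the set of finite binary strings, the empty one included. A string $\y$ has length $|\y|$, and $(\y||\z)$ is the concatenation of $\y$ and $\z$. Let $\Delta(c,\y)$ be the least number of insertions and deletions that turn a symbol $c$ into a string $\y$. It equals $|\y|-1$ if $c$ occurs in $\y$, and $|\y|+1$ otherwise. Logarithms are binary, $h(p):=-p\log p-(1-p)\log(1-p)$, and $\phi:=(1+\sqrt5)/2$.

\subsection{Problem statement}
We use the model of~\cite{mpvw}. The sender has a message $m\in[M]$ and makes $n$ transmissions. In the $i$th one, it sends a bit $c_i=c_i(m,\y_1,\ldots,\y_{i-1})$ and the adversary chooses an output $\y_i\in\{0,1\}^*$. The adversary knows the message and the code, and is restricted only by
\begin{equation}\label{eq:budget}
\sum_{i=1}^n\Delta(c_i,\y_i)\le t.
\end{equation}
The receiver sees $\y=(\y_1||\ldots||\y_n)$ without the block boundaries and must always recover $m$. Let $M_{id}(n,t)$ be the largest $M$ for which this is possible, and put
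$$
R_{id}(\tau):=\limsup_{n\to\infty}\frac{\log M_{id}(n,\lfloor\tau n\rfloor)}{n}.
$$

\subsection{Our contribution}
We give a self-contained proof of the main theorem of~\cite{mpvw}.

\begin{theorem}[Maringer, Polyanskii, Vorobyev and Welter]\label{th:main}
For the binary adversarial insertion-deletion channel with noiseless feedback,
\begin{equation}\label{eq:main}
R_{id}(\tau)=\begin{cases}
(1+\tau)\left(1-h\left(\frac{\tau}{1+\tau}\right)\right), &\text{if }0\le\tau\le\sqrt5-2,\\
(1-2\tau)\log\phi, &\text{if }\sqrt5-2<\tau\le\frac12,\\
0, &\text{if }\frac12<\tau\le1.
\end{cases}
\end{equation}
\end{theorem}

Horstein's algorithm stretches one half of an interval by a factor $\beta$ and shrinks the other half by a factor $\alpha$, where $\alpha+\beta=2$. We take $\alpha+\beta<2$ and give the spare length to the message that lies across the cut. Each cut through a message then makes a fixed amount of progress for that message. After a bounded number of such cuts, a single potential function applies. These two steps replace the choice of a non-algebraic $\alpha$ and nearly all of the case analysis in~\cite{mpvw}. We also charge insertions and deletions directly, so that no optimization over the output length is needed.

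The remaining ingredients are borrowed. The two-stage plan of the analysis comes from Zigangirov's proof as presented in~\cite{mpvw}. So do the quantities $XY$ and $Y$ in Section~\ref{sec:analysis}, whose negative logarithms are the functions $u_2$ and $v_2$ there. Reading substitutions as insertions, and relying on retransmission in the other direction, are ideas of~\cite{mpvw}. The upper bound is Berlekamp's, and we derive it from the familiar three-message argument for the threshold $1/3$~\cite{berlekamp,spencer}. Everything that we use is proved below, apart from the standard estimate $\log\binom Nk=Nh(k/N)+O(\log N)$.

\subsection{Outline}
Section~\ref{sec:upper} proves the upper bound. Section~\ref{sec:lower} describes the code and deduces the lower bound from a decoding guarantee, which is established in Section~\ref{sec:analysis}. Section~\ref{sec:conclusion} contains closing remarks.

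\section{Upper bound on $R_{id}(\tau)$}\label{sec:upper}
In this section we rewrite~\eqref{eq:main} in a form that suits both bounds, and then show that no code does better.

\subsection{Two forms of the rate}
It suffices to prove Theorem~\ref{th:main} for $0<\tau<\frac12$. Indeed, $M_{id}(n,0)=2^n$, the function $R_{id}$ is nonnegative and nonincreasing, and the claimed rate tends to $0$ as $\tau\to\frac12$. Fix such a $\tau$ and put
$$
p:=\min\left(\frac{\tau}{1+\tau},\ \frac{3-\sqrt5}{4}\right).
$$
Then the right-hand side of~\eqref{eq:main} equals each side of
\begin{equation}\label{eq:forms}
\frac{1-2\tau}{1-3p}\,\bigl(1-h(p)\bigr)=\tau\log(2p)+\log(2-2p).
\end{equation}
To see this, use $1-h(p)=p\log(2p)+(1-p)\log(2-2p)$. If $\tau\le\sqrt5-2$, then $p=\tau/(1+\tau)$ and $(1-2\tau)/(1-3p)=1+\tau$. Otherwise $2p=\phi^{-2}$ and $2-2p=\phi$, so that $1-h(p)=(1-3p)\log\phi$.

\subsection{A counting bound}
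\begin{lemma}\label{lem:upper}
Let $n\ge1$ and $0\le k\le t\le n/2$ be integers, and let $N:=n-2t+3k$. Then
$$
M_{id}(n,t)\binom Nk\le 2^{N+1}.
$$
\end{lemma}

Apply the lemma with $t=\lfloor\tau n\rfloor$ and $k=\lfloor\sigma n\rfloor$, where $\sigma:=p(1-2\tau)/(1-3p)$. Here $\sigma\le\tau$ because $p\le\tau/(1+\tau)$. As $n\to\infty$, we have $N/n\to(1-2\tau)/(1-3p)$ and $k/N\to p$. Hence $R_{id}(\tau)$ is at most the left-hand side of~\eqref{eq:forms}, as required.

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
Fix a code with $M$ messages. Given a message $m$, read a string $\z$ from left to right while keeping an \textit{expected symbol}, initially $c_1(m)$. A symbol of $\z$ is a \textit{hit} if it equals the expected symbol, and a \textit{miss} otherwise. For $i\le n$, the $i$th hit closes a block $\y_i$, formed by that hit and the misses directly before it. The expected symbol then becomes $c_{i+1}(m,\y_1,\ldots,\y_i)$ if $i<n$, and stays $0$ forever if $i=n$.

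Suppose that $|\z|=n+t$ and $m$ has at most $t$ misses on $\z$. Then all $n$ blocks get closed. Attach the rest of $\z$ to $\y_n$. Each $\y_i$ contains $c_i$, so the sum in~\eqref{eq:budget} is $|\z|-n=t$, and $\z$ must be decoded as $m$. Therefore
\begin{equation}\label{eq:unique}
\text{on a string of length $n+t$, at most one message has $t$ or fewer misses.}
\end{equation}

We claim that on a string of length $N$, at most two messages have exactly $k$ misses. Suppose that three do, and put $j:=t-k$. We shall append $3j$ symbols so that two of the three get at most $j$ new misses each. Since $N+3j=n+t$, this contradicts~\eqref{eq:unique}.

Keep appending the majority of the three expected symbols until either $3j$ symbols have been appended or some message has $j$ new misses. In the first case we are done. Otherwise, let $s$ symbols have been appended, and let the other two messages have $d_1,d_2\le j$ new misses. Each symbol was a miss for at most one of the three, so $j+d_1+d_2\le s$. Thus at most $(j-d_2)+(j-d_1)$ symbols remain to be appended. Follow the expected symbols of the first message for at most $j-d_2$ steps, and then those of the second message for at most $j-d_1$ steps. Both end with at most $j$ new misses, which proves the claim.

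For a fixed message, strings of length $N$ correspond bijectively to patterns of hits and misses. So each message has exactly $k$ misses on $\binom Nk$ strings, and the claim gives $M\binom Nk\le2\cdot2^N$.
\end{proof}

\section{Lower bound on $R_{id}(\tau)$}\label{sec:lower}
In this section we define a variant of Horstein's algorithm and show that its rate approaches~\eqref{eq:main}.

\subsection{Feedback insertion-deletion code}\label{sec:code}
Fix rational numbers $\alpha$ and $\beta$ with
\begin{equation}\label{eq:parameters}
0<\alpha<1<\beta,\qquad \alpha+\beta<2,\qquad \alpha\beta^2\le1.
\end{equation}
For $u\in(0,2)$ with $u\ne1$, define
$$
f_0(u):=\begin{cases}\beta u,&\text{if }u<1,\\ 2-\alpha(2-u),&\text{if }u>1,\end{cases}
\qquad
f_1(u):=\begin{cases}\alpha u,&\text{if }u<1,\\ 2-\beta(2-u),&\text{if }u>1.\end{cases}
$$
Both maps take values in $(0,2)$, are strictly increasing, and jump upwards by $2-\alpha-\beta$ at the point $1$. They send irrational points to irrational points.

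Message $m\in[M]$ starts with the segment $[u_{m-1},u_m]$, where $u_m:=1/\sqrt2+m/M$. Each received symbol $z$ causes one \textit{step}, in which every segment $[a,b]$ is replaced by $[f_z(a),f_z(b)]$. A segment is \textit{central} if it contains the point $1$. The endpoints keep their order and stay irrational, so at most one segment is central at any moment.

\medskip
\textbf{Encoding procedure:} Let $[a,b]$ be the current segment of the message to be sent. Its \textit{expected symbol} is $0$ if $a+b\le2$, and $1$ otherwise. The sender transmits this symbol as $c_i$, and then performs one step for each symbol of $\y_i$.

\medskip
\textbf{Decoding procedure:} The receiver performs one step for each symbol of $\y$ and outputs the message whose segment is central. If there is none, the output is arbitrary.

\medskip
As before, a received symbol is a \textit{hit} for a message if it equals the current expected symbol of that message, and a \textit{miss} otherwise. Since $f_1(u)<u<f_0(u)$, a miss does not change the expected symbol. The \textit{weight} of a message is
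$$
w:=\alpha^{\#\text{misses}}\,\beta^{\#\text{hits}}.
$$
The following guarantee is proved in Section~\ref{sec:analysis}.

\begin{theorem}\label{th:weight}
For rational $\alpha,\beta$ satisfying~\eqref{eq:parameters}, there is a constant $C=C(\alpha,\beta)$ with the following property. For every $M$ and every received string, of any length, a message of weight $w\ge CM$ has a central segment.
\end{theorem}

\subsection{Intuition behind the algorithm}
Until a segment first becomes central, its length is exactly $w/M$. So it becomes central before $w$ can exceed $2M$. The difficulty is that a central segment may grow more slowly than its weight, and may later be pushed away from the center. The jump of $f_0$ and $f_1$ ensures that after boundedly many central steps, one of the two pieces outside the segment is very short, and it stays so. Later, whenever both pieces are short, a step multiplies one length by $\alpha$ and the other by $\beta$. The product of the weight and the two lengths is then multiplied by at most $\alpha\beta^2\le1$. Thus the weight can keep growing only if the outside pieces keep shrinking.

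\subsection{Rate of the code}
\begin{lemma}\label{lem:lower}
If the adversary obeys~\eqref{eq:budget}, then the transmitted message ends with weight at least $\alpha^t\beta^n$.
\end{lemma}
\begin{proof}
Put $d:=\Delta(c_i,\y_i)$. It is enough to show that the block $\y_i$ multiplies the weight by at least $\alpha^d\beta$. If $c_i$ occurs in $\y_i$, then its first occurrence is a hit, because misses do not change the expected symbol. Each of the other $d$ symbols contributes a factor of at least $\alpha$. If $c_i$ does not occur in $\y_i$, then $|\y_i|=d-1$, and the factor is at least $\alpha^{d-1}\ge\alpha^d\beta$.
\end{proof}

Theorem~\ref{th:weight} and Lemma~\ref{lem:lower} give $M_{id}(n,t)\ge\lfloor\alpha^t\beta^n/C\rfloor$. As $R_{id}(\tau)\ge0$ in any case, it follows that
$$
R_{id}(\tau)\ge\tau\log\alpha+\log\beta.
$$
The function $x(2-x)^2$ increases on $[0,2/3]$ and equals $1$ at $x=\phi^{-2}$. Since $2p\le\phi^{-2}$, all rational $\alpha\in(0,2p)$ and $\beta\in(1,2-2p)$ satisfy~\eqref{eq:parameters}. Letting $\alpha\to2p$ and $\beta\to2-2p$, we find that $R_{id}(\tau)$ is at least the right-hand side of~\eqref{eq:forms}. Thus Theorem~\ref{th:main} follows from Theorem~\ref{th:weight}.

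\section{Analysis of the feedback code}\label{sec:analysis}
In this section we prove Theorem~\ref{th:weight}. We fix one message and follow its segment $[a,b]$ and its weight $w$. A prime marks a value after one step. A step is called \textit{central} if the segment is central before it.

\subsection{Preliminaries}
Define an increasing function on $(0,2)$ by
$$
\psi(u):=\begin{cases}u,&\text{if }u\le1,\\ 1/(2-u),&\text{if }u\ge1.\end{cases}
$$
It satisfies $\psi(2-u)=1/\psi(u)$ and $\psi(u)\le1/(2-u)$. We measure the pieces to the left and to the right of the segment by
$$
l:=\psi(a),\qquad r:=\psi(2-b)=1/\psi(b),
$$
and put $X:=\min(l,r)$ and $Y:=\max(l,r)$. The expected symbol is $0$ exactly when $l\le r$, and a segment that is not central has $Y>1$. Moreover, $l\le1/(2-a)$ and $r\le1/b$, so
\begin{equation}\label{eq:length}
Y\le\frac1{b-a}.
\end{equation}
Finally, put $\kappa:=\alpha/(2-\beta)$. The strict inequality $\alpha+\beta<2$ says precisely that $\kappa<1$.

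\begin{proposition}\label{prop:step}
Every step has the following properties.
\begin{enumerate}
\item A hit raises the smaller of $l,r$ and lowers the larger, and a miss does the opposite. The raised number is multiplied by a factor in $[\beta,1/\alpha]$, which is $\beta$ if the number is at most $1/\beta$. The lowered number is multiplied by a factor in $[\alpha,1/\beta]$, which is $\alpha$ if the number is less than $1$.
\item We have $X'Y'\le XY$, and $X'Y'\le\kappa XY$ if the step is central.
\end{enumerate}
\end{proposition}

\subsection{High-level analysis}
The first lemma says that each central step loses only a constant factor and makes definite progress.

\begin{lemma}\label{lem:early}
At any moment when exactly $j$ central steps have been made,
$$
wY\le(\beta/\alpha)^jM\qquad\text{and}\qquad XY\le\kappa^j.
$$
\end{lemma}

The second lemma says that nothing more is lost once $XY$ is small. Define
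$$
Q:=\beta\max(Y^2,\beta^3XY),\qquad P:=\min(Y,Q).
$$

\begin{lemma}\label{lem:late}
If $XY\le\beta^{-8}$ before a step, then $w'P'\le wP$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:weight}]
Choose a positive integer $k$ with $\kappa^k\le\beta^{-8}$, and put $C:=(\beta/\alpha)^k$. As long as at most $k$ central steps have been made, Lemma~\ref{lem:early} gives $wP\le wY\le CM$. Once $k$ central steps have been made, it gives $XY\le\beta^{-8}$, so $wP$ no longer increases by Lemma~\ref{lem:late}. Hence $wP\le CM$ at all moments. If the segment is not central, then $Y>1$ and $Q>1$. In this case $P>1$, and so $w<CM$.
\end{proof}

\subsection{Proofs of lemmas}
\begin{proof}[Proof of Lemma~\ref{lem:early}]
The ratio $w/(b-a)$ starts at $M$. If $b<1$, the expected symbol is $0$, and if $a>1$, it is $1$. In both cases a hit multiplies $b-a$ by $\beta$ and a miss multiplies it by $\alpha$, so the ratio does not change. A central step multiplies $w$ by at most $\beta$. It multiplies $b-a$ by at least $\alpha$, because $f_0$ and $f_1$ have slopes at least $\alpha$ and jump upwards. Thus $w/(b-a)\le(\beta/\alpha)^jM$, and~\eqref{eq:length} gives the first bound. The second bound follows from Proposition~\ref{prop:step}.2, since initially $XY=\psi(a)/\psi(b)<1$.
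\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:late}]
The hypothesis gives $X\le\beta^{-4}$. We apply Proposition~\ref{prop:step}.1 in two cases.

\textbf{Case} $Y>1/\beta$. Here $Q\ge\beta Y^2>Y$, so $P=Y$. A hit turns the larger number into at most $Y/\beta$ and the smaller one into $\beta X\le\beta^{-3}<Y/\beta$. Thus $Y'\le Y/\beta$. After a miss, $Y'\le Y/\alpha$. Either way, $w'P'\le w'Y'\le wY=wP$.

\textbf{Case} $Y\le1/\beta$. Here $Q=Y\max(\beta Y,\beta^4X)\le Y$, so $P=Q$. After a hit the two numbers are $\beta X$ and $\alpha Y$, in some order, and after a miss they are $\alpha X$ and $\beta Y$. Therefore
$$
w'Q'=\begin{cases}
w\beta\max\left(\beta^3X^2,\ \alpha^2\beta\cdot Y^2,\ \alpha\beta^2\cdot\beta^3XY\right),&\text{after a hit},\\[2pt]
w\beta\max\left(\alpha\beta^2\cdot Y^2,\ \alpha^2\beta\cdot\beta^3XY\right),&\text{after a miss}.
\end{cases}
$$
Since $X^2\le XY$ and $\alpha^2\beta\le\alpha\beta^2\le1$, both expressions are at most $wQ$. Hence $w'P'\le w'Q'\le wQ=wP$.
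\end{proof}

\subsection{Proof of the proposition}
\begin{proof}[Proof of Proposition~\ref{prop:step}]
Suppose that the received symbol is $0$. Then $l'=g(a)\,l$ and $r'=r/g(b)$, where
$$
g(u):=\frac{\psi(f_0(u))}{\psi(u)}=\begin{cases}
\beta,&\text{if }0<u\le1/\beta,\\[2pt]
\dfrac{1}{u(2-\beta u)},&\text{if }1/\beta\le u<1,\\[8pt]
1/\alpha,&\text{if }1<u<2.
\end{cases}
$$
On the middle piece, $g$ increases from $\beta$ to $1/(2-\beta)=\kappa/\alpha$. So $g$ is nondecreasing and takes values in $[\beta,1/\alpha]$. Also, $l\le1/\beta$ means that $a\le1/\beta$, and $r<1$ means that $b>1$. Thus $l$ is raised and $r$ is lowered by the stated factors. The product $XY=lr$ is multiplied by $g(a)/g(b)$. This ratio is at most $1$, and it is at most $\kappa$ when $a<1<b$.

Since $f_1(u)=2-f_0(2-u)$, the symbol $1$ acts in the same way with $l$ and $r$ interchanged. Finally, the expected symbol is $0$ exactly when $l\le r$, so a hit raises the smaller number and a miss raises the larger one.
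\end{proof}

\begin{remark}
The same arguments give the theorem of Berlekamp and Zigangirov. Let $M_s(n,t)$ be the largest size of a binary feedback code of length $n$ that corrects $t\le n/3$ substitutions. On that channel a miss is just an error, so Theorem~\ref{th:weight} gives $M_s(n,t)\ge\lfloor\alpha^t\beta^{n-t}/C\rfloor$. Statement~\eqref{eq:unique} holds by definition with $n$ in place of $n+t$, so the bound of Lemma~\ref{lem:upper} holds for $M_s(n,t)$ with $N=n-3t+3k$. For $t=\lfloor\tau n\rfloor$ with $0<\tau<1/3$, take the same limits with $p=\min(\tau,(3-\sqrt5)/4)$. Both bounds then give the rate $1-h(\tau)$ if $\tau\le(3-\sqrt5)/4$, and $(1-3\tau)\log\phi$ otherwise.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
We have reproved the formula of~\cite{mpvw} for the maximal asymptotic rate of binary feedback insertion-deletion codes, for all $\tau\in[0,1]$ and without appeal to earlier results on the substitution channel. The simplification comes from the gap $2-\alpha-\beta$, which limits the number of central steps that occur before the potential $wP$ becomes monotone.

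The price is that our constant $C$ grows without bound as the gap closes. This does not affect the rate, but we have not tried to optimize lower-order terms. Our proof also uses the fact that the interval is cut at a single point, and we make no claim about larger alphabets.

\end{document}
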